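# Approximate Cone Saddle Points under Bounded Invexity: the Critical Hölder Exponent in Hilbert Space Is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether invexity can take the place of convexity in saddle-point theorems when no compactness is available. We consider $C^{1,\alpha}$ functions on a product of closed bounded convex sets which are cone invex in the first variable and cone incave in the second, with uniformly bounded kernels tangent to the constraint sets. In Hilbert spaces, all such functions have approximate weak cone saddle-points if and only if $\alpha\ge 1/2$. Section 1 describes the background, and Section 2 fixes the problem and the terminology. Section 3 proves existence, including the critical exponent and a version for superreflexive spaces. Section 4 constructs, for each $\alpha<1/2$, a function of this class for which the minimax equality fails.

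2020 Mathematics Subject Classification: Primary: 49J35; Secondary: 90C26, 90C29.
Keywords: Weak cone saddle-points, cone invexity, minimax theorems, Hölder continuous derivatives.

## 1 Introduction

Cone saddle-points are usually obtained from a fixed point theorem or a scalar minimax theorem; see [14]. Kazmi and Khan [8] used vector variational inequalities instead. Kimura [9] carried their method over to cone invex functions on normed spaces. His theorem needs compactness assumptions, a condition on the best replies of the second player, and a condition on the kernel which in fact forces cone quasiconvexity (Remark 2). This leaves the question of what invexity itself yields in infinite dimensions.

We assume invexity in one variable and incavity in the other, with kernels that are bounded and tangent to the constraint sets. In finite dimensions a continuous derivative is then enough. Indeed, after scalarization the Hartman–Stampacchia theorem [7] gives a stationary pair, and invexity makes it a saddle-point. On closed bounded convex subsets of a Hilbert space this argument is unavailable. Continuous convex-concave functions still have saddle-points there, because they are weakly semicontinuous, but invex functions need not have that property.

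We show that the answer depends on the modulus of continuity of the derivative.

**Main Theorem.** *For $0<\alpha\le1$ the following statements are equivalent.*

(i) *Whenever $K,E$ are nonempty closed bounded convex subsets of Hilbert spaces and $f:K\times E\to\mathbb R$ is of class $C^{1,\alpha}$ and boundedly invex-incave (Definition 2.2),*
$$\inf_{x\in K}\sup_{y\in E}f(x,y)=\sup_{y\in E}\inf_{x\in K}f(x,y).$$

(ii) *On all such sets, and for each solid pointed convex cone $C$, every boundedly $C$-invex-incave function of class $C^{1,\alpha}$ has a weak $\varepsilon$-saddle-point for each $\varepsilon>0$.*

(iii) $\alpha\ge1/2$.

This is the combination of Theorems 3.2 and 4.5.

The closest earlier results concern Euclidean spaces. Thoma, Shen and He [15] study the solution sets of invex-incave problems. Bounded invexity is a form of gradient dominance (Lemma 2.3), and minimax problems under conditions of that kind are treated in [4, 11, 16]. Those works assume Lipschitz gradients or weak convexity. The proximal regularization used in [4, 11] is the starting point of Section 3, and we regard the case $\alpha=1$ in Hilbert space as essentially known. The main new points are the critical case $\alpha=1/2$ and the failure below it.

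## 2 Preliminaries and terminology

Throughout, $K$ and $E$ are nonempty closed bounded convex subsets of real Banach spaces $X$ and $Y$. We fix a solid pointed convex cone $C$ in a normed space $Z\ne\{0\}$ and a vector $e\in\operatorname{int}C$. For $F:K\times E\to Z$ and $\varepsilon\ge0$, we seek $(x_0,y_0)\in K\times E$ with

$$(\mathrm P_\varepsilon)\quad\begin{cases}F(x_0,y_0)-F(x,y_0)-\varepsilon e\notin\operatorname{int}C&\text{for all }x\in K,\\ F(x_0,y)-F(x_0,y_0)-\varepsilon e\notin\operatorname{int}C&\text{for all }y\in E.\end{cases}$$

**Definition 2.1.** A solution of $(\mathrm P_\varepsilon)$ is called a *weak $\varepsilon$-saddle-point*. For $\varepsilon=0$ it is called a *weak $C$-saddle-point*.

We say that $F$ is of class $C^{1,\alpha}$ if it is defined and Fréchet differentiable near $K\times E$ and its derivative is $\alpha$-Hölder continuous on $K\times E$. Then $F$ and its derivative are bounded on $K\times E$. The tangent cone $\mathcal T_K(x)$ is the closure of $\bigcup_{t>0}t(K-x)$.

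**Definition 2.2.** (Compare [3, 9].) A differentiable function $\varphi:K\to Z$ is *$C$-invex with bound $M$* if there is a kernel $\eta:K\times K\to X$ such that, for all $u,x\in K$,
$$\varphi(u)-\varphi(x)-\varphi'(x)\eta(u,x)\in C,\qquad \eta(u,x)\in\mathcal T_K(x),\qquad\|\eta(u,x)\|\le M .$$
It is *$C$-incave with bound $M$* if $-\varphi$ is $C$-invex with bound $M$.

We call $F$ *boundedly $C$-invex-incave* if, for some $M>0$, every $F(\cdot,y)$ is $C$-invex and every $F(x,\cdot)$ is $C$-incave with bound $M$. For $Z=\mathbb R$ and $C=[0,\infty)$ the letter $C$ is omitted.

**Remark 1.** The kernels need not be continuous, and they may depend on the other variable. If $C$ is closed, a differentiable function that is $C$-convex in $x$ and $C$-concave in $y$ is boundedly $C$-invex-incave, with $\eta(u,x)=u-x$.

For a real function $\varphi$ on $K$ we define the descending and ascending slopes
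$$\Gamma^\mp\varphi(x):=\sup\{\mp\varphi'(x)v: v\in\mathcal T_K(x),\ \|v\|\le1\}.$$
A subscript indicates the variable in which a slope is taken.

**Lemma 2.3.** *If a bounded differentiable function $\varphi:K\to\mathbb R$ is invex with bound $M$, then*
$$\varphi(x)-\inf_K\varphi\le M\,\Gamma^-\varphi(x)\quad\text{for all }x\in K.\tag{1}$$
*Conversely, (1) implies that $\varphi$ is invex with bound $2M$.*

*Proof.* Invexity gives $\varphi(x)-\varphi(u)\le-\varphi'(x)\eta(u,x)\le M\Gamma^-\varphi(x)$. Conversely, choose $v\in\mathcal T_K(x)$ with $\|v\|\le1$ and $-\varphi'(x)v\ge\frac12\Gamma^-\varphi(x)$, and put $\eta(u,x):=2Mv$. □

We use two classical results.

**Lemma 2.4.** ([5].) *Let $k$ be continuous and bounded below on a complete metric space. Let $\delta,R>0$ and $k(y)\le\inf k+\delta$. Then there is $y'$ with $d(y,y')\le R$ and $k(v)\ge k(y')-(\delta/R)\,d(v,y')$ for all $v$.*

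**Lemma 2.5.** ([6].) *Let $U$ be a weakly compact convex set and $V$ a convex set. If $k:U\times V\to\mathbb R$ is affine in each variable and weakly continuous in the first, then $\min_U\sup_Vk=\sup_V\min_Uk$.*

**Lemma 2.6.** *Let $\varphi:E\to\mathbb R$ be bounded and incave with bound $M$. For $y\in E$ and $0<\tau\le1/2$ there is $y'\in E$ with*
$$\|y'-y\|\le2M\tau,\qquad\varphi(y')\ge(1-\tau)\varphi(y)+\tau\sup_E\varphi .$$

*Proof.* We may assume $\gamma:=\sup\varphi-\varphi(y)>0$. Apply Lemma 2.4 to
$$k:=\max\{\sup\varphi-\varphi-(1-\tau)\gamma,\,0\}$$
with $\delta=\tau\gamma$ and $R=2M\tau$. If $k(y')>0$, then $\Gamma^+\varphi(y')\le\gamma/(2M)$. Lemma 2.3 then gives $\sup\varphi-\varphi(y')\le\gamma/2\le(1-\tau)\gamma$, a contradiction. Hence $k(y')=0$. □

**Definition 2.7.** Let $r\ge2$. The norm of $X$ is *$r$-convex* if, for some $c>0$,
$$\Big\|\frac{a+b}2\Big\|^r\le\frac{\|a\|^r+\|b\|^r}2-c\|a-b\|^r\quad\text{for all }a,b\in X.\tag{2}$$

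Such a space is reflexive. Hilbert norms are $2$-convex, and every superreflexive space has an equivalent $r$-convex norm for some $r$ [13].

If $Y$ is uniformly convex, then $\|\cdot\|^2$ is uniformly convex on its unit ball [17]. Hence for each $\gamma>0$ there is $N_\gamma>0$ such that
$$\|a-b\|\le\gamma+N_\gamma\Big(\frac{\|a\|^2+\|b\|^2}2-\Big\|\frac{a+b}2\Big\|^2\Big)\quad\text{whenever }\|a\|,\|b\|\le1.\tag{3}$$
In a Hilbert space this follows from the parallelogram law.

## 3 Existence of approximate cone saddle-points

We first solve approximately a variational inequality like the one in [8, 9]: we find a best reply $y$ to $x$ against which $x$ is stationary. No invexity in $x$ is needed for this step.

**Theorem 3.1.** *Let the norm of $X$ be $r$-convex, and assume one of the following conditions:*

(i) $1-1/r<\alpha\le 1$;

(ii) *$\alpha=1-1/r$ and $Y$ is uniformly convex.*

*Let $f:K\times E\to\mathbb R$ be of class $C^{1,\alpha}$, and let every $f(x,\cdot)$ be incave with bound $M$. Then for each $\varepsilon>0$ there is $(x,y)\in K\times E$ with*
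$$f(x,y)\ge\sup_Ef(x,\cdot)-\varepsilon,\qquad\Gamma_x^-f(x,y)\le\varepsilon .$$

*Proof.* Put $p:=r/(r-1)$, so that $\alpha p>1$ in case (i) and $\alpha p=1$ in case (ii). Let $B$ be a bound and $L$ a Hölder constant for the partial derivative $f_x$. The function $\Phi(x):=\sup_Ef(x,\cdot)$ is bounded and $B$-Lipschitz.

Fix a small $\delta>0$. By Lemma 2.4 there is $x_0\in K$ with
$$\Phi(x)\ge\Phi(x_0)-\delta\|x-x_0\|\quad\text{for all }x\in K.\tag{4}$$
Let $\tau\in(0,1/2]$, to be chosen later. Put $h:=2M\tau$, and take $\lambda\in(0,\delta]$ with $2L\lambda^\alpha\le\tau\delta$. Define
$$U:=\{u\in X:\|u\|\le1,\ x_0+\lambda u\in K\},\qquad g(y):=f_x(x_0,y),$$
$$\ell(u,y):=\frac{f(x_0,y)-\Phi(x_0)}\lambda+g(y)u+3\delta .$$
The set $U$ is convex and weakly compact, and it contains $0$. By the mean value theorem,
$$\Big|\ell(u,y)-3\delta-\frac{f(x_0+\lambda u,y)-\Phi(x_0)}\lambda\Big|\le\frac{\tau\delta}2\quad\text{on }U\times E.\tag{5}$$

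*Step 1: a random ascent which works for all $u$ at once.* Let $y\in E$ and $u\in U$. Apply Lemma 2.6 to $f(x_0+\lambda u,\cdot)$ and use (4) and (5). We obtain $y'\in E$ with $\|y'-y\|\le h$ and
$$\ell(u,y')\ge(1-\tau)\ell(u,y)+\tau\delta .$$
By Lemma 2.5 there is therefore a finitely supported probability measure $\mu_y$ on $\{y'\in E:\|y'-y\|\le h\}$ such that
$$\int\ell(u,\cdot)\,d\mu_y\ge(1-\tau)\ell(u,y)\quad\text{for all }u\in U.$$
Let $(y_t)_{t\ge0}$ be the Markov chain with these transition probabilities, started at any point of $E$. Each $y_t$ takes finitely many values. Write $\mathbb E_t$ for the expectation conditional on $y_0,\dots,y_t$. For all $t\ge0$, $T\ge1$ and $u\in U$,
$$\|y_{t+1}-y_t\|\le h,\qquad\mathbb E_t\,\ell(u,y_{t+T})\ge(1-\tau)^T\ell(u,y_t).\tag{6}$$

*Step 2: a merit function.* For $g\in X^*$ let $\psi(g):=\min_{u\in U}(gu+\|u\|^r)$, with minimizer $\bar u$. Applying (2) at the midpoint of $u$ and $\bar u$ gives
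$$gu+\|u\|^r\ge\psi(g)+2c\|u-\bar u\|^r\quad\text{for all }u\in U.\tag{7}$$
By Young's inequality there is a constant $c_1$, depending only on $c$ and $r$, such that
$$\psi(g')\ge\psi(g)+(g'-g)\bar u-c_1\|g'-g\|^p\quad\text{for all }g'\in X^*.\tag{8}$$
Define the bounded function
$$\Theta(y):=\min_{u\in U}\big(\ell(u,y)+\|u\|^r\big)=\ell(0,y)+\psi(g(y)).$$
Let $\tilde y_{t+T}$ be a conditionally independent copy of $y_{t+T}$ given $y_0,\dots,y_t$. We apply (8) at $g=\mathbb E_t\,g(y_{t+T})$, then Jensen's inequality, and then (6):
$$\begin{aligned}\mathbb E_t\Theta(y_{t+T})&\ge\min_{u\in U}\big(\mathbb E_t\ell(u,y_{t+T})+\|u\|^r\big)-c_1\mathbb E_t\|g(y_{t+T})-g(\tilde y_{t+T})\|^p\\&\ge(1-\tau)^T\Theta(y_t)-c_1L^p\,\mathbb E_t\|y_{t+T}-\tilde y_{t+T}\|^{\alpha p}.\end{aligned}$$
Let $\operatorname{LIM}$ be a Banach limit in $t$, that is, a positive, normalized, shift-invariant linear functional on bounded sequences. Take expectations and apply $\operatorname{LIM}$. If $T\tau\le1$, then $1-(1-\tau)^T\ge T\tau/2$, and so
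$$\sup_E\Theta\ge-\frac{2c_1L^p}{T\tau}\operatorname{LIM}\mathbb E\|y_{t+T}-\tilde y_{t+T}\|^{\alpha p}.\tag{9}$$

*Step 3: $\sup_E\Theta>-\delta$ for a suitable $\tau$.* In case (i), take $T=1$. The right side of (9) is at least $-2c_1L^p(4M\tau)^{\alpha p}/\tau$, which tends to $0$ with $\tau$.

In case (ii), we show that the chain is nearly predictable on some time scale. Choose $\gamma>0$ with $16c_1L^pM\gamma<\delta$ and an integer $m\ge N_\gamma/\gamma$, and put $\tau:=2^{-m}$. For $T\ge1$ let
$$a_t^T:=\frac{y_{t+T}-y_t}{Th},\qquad V_T:=\operatorname{LIM}\mathbb E\|a_t^T\|^2\in[0,1].$$
By telescoping, $V_T-V_{2T}\le1/m$ for some $T\in\{1,2,4,\dots,2^{m-1}\}$. Since $\frac12(a^T_{t-T}+a^T_t)=a^{2T}_{t-T}$, inequality (3) gives
$$\operatorname{LIM}\mathbb E\|a_t^T-a_{t-T}^T\|\le\gamma+N_\gamma(V_T-V_{2T})\le2\gamma .$$
The point $2y_t-y_{t-T}$ is determined by $y_0,\dots,y_t$. Therefore
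$$\mathbb E\|y_{t+T}-\tilde y_{t+T}\|\le2\,\mathbb E\|y_{t+T}-2y_t+y_{t-T}\|=2Th\,\mathbb E\|a_t^T-a_{t-T}^T\|.$$
Now (9) yields $\sup_E\Theta\ge-16c_1L^pM\gamma>-\delta$.

*Step 4: conclusion.* Choose $y$ with $\Theta(y)>-\delta$. Since $\psi\le0$ and $\ell(0,y)\le3\delta$, we have
$$f(x_0,y)\ge\Phi(x_0)-4\delta\lambda,\qquad\psi(g(y))\ge-4\delta .$$
Let $\bar u$ be the minimizer for $g(y)$, and put $x:=x_0+\lambda\bar u$. Taking $u=0$ in (7) gives $\|\bar u\|^r\le2\delta/c$, which is less than $1$ for small $\delta$.

Hence, for $v\in K-x$, the point $\bar u+tv$ lies in $U$ for small $t>0$. Minimality gives $g(y)v\ge-r\|\bar u\|^{r-1}\|v\|$. Consequently
$$\Gamma_x^-f(x,y)\le r(2\delta/c)^{1/p}+L\lambda^\alpha,\qquad\Phi(x)-f(x,y)\le(4\delta+2B)\lambda .$$
Both bounds tend to $0$ with $\delta$. □

**Theorem 3.2.** *Let $X$, $Y$ and $\alpha$ be as in Theorem 3.1; for instance, let $X,Y$ be Hilbert spaces and $\alpha\ge1/2$. If $F:K\times E\to Z$ is of class $C^{1,\alpha}$ and boundedly $C$-invex-incave, then $(\mathrm P_\varepsilon)$ has a solution for each $\varepsilon>0$. Moreover,*
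$$\inf_K\sup_Ez^*\!\circ F=\sup_E\inf_Kz^*\!\circ F$$
*for every nonzero $z^*\in Z^*$ which is nonnegative on $C$.*

*Proof.* Such functionals exist by the separation theorem, and they are positive on $\operatorname{int}C$. Normalize so that $z^*(e)=1$. The function $f:=z^*\circ F$ is boundedly invex-incave with the same kernels. By Theorem 3.1 and Lemma 2.3, for each $\varepsilon>0$ there is $(x,y)$ with
$$\sup_Ef(x,\cdot)-\varepsilon\le f(x,y)\le\inf_Kf(\cdot,y)+\varepsilon .$$
This pair solves $(\mathrm P_\varepsilon)$. Letting $\varepsilon\to0$ gives the equality. □

**Corollary 3.3.** *Let $X$ be superreflexive and $Y$ any Banach space. Then the conclusions of Theorem 3.2 hold for every boundedly $C$-invex-incave function of class $C^{1,1}$.*

*Proof.* Give $X$ an equivalent $r$-convex norm and use case (i). □

**Corollary 3.4.** *In Theorem 3.2, let $E$ be weakly compact. If one of the functions $f=z^*\circ F$ is weakly lower semicontinuous in $x$ and weakly upper semicontinuous in $y$, then $F$ has a weak $C$-saddle-point.*

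*Proof.* The function $\sup_yf(\cdot,y)$ attains its minimum, and $\inf_xf(x,\cdot)$ attains its maximum. The two values agree, so the two optimizers form a saddle-point of $f$. This pair solves $(\mathrm P_0)$. □

**Remark 2.** Theorem 3.3 of [9] assumes that $\eta(x,x)=0$ and that $u\mapsto F_x(x,y)\eta(u,x)$ is $C$-quasiconvex, meaning that the inverse image of each set $z-C$ is convex. These assumptions make $F(\cdot,y)$ itself $C$-quasiconvex. Indeed, let $F(u_i,y)\in z-C$ for $i=1,2$, and let $x\in[u_1,u_2]$. Invexity gives $F_x(x,y)\eta(u_i,x)\in z-F(x,y)-C$, and therefore $0\in z-F(x,y)-C$.

Theorem 3.2 has no such assumption. It does not contain the theorem of [9], which requires no differentiability in $y$.

## 4 Nonexistence below the exponent 1/2

In this section $H:=\ell^2$, and $|\cdot|$ denotes Hilbert norms. A map between Hilbert or Banach spaces is called *tame* if it is $C^\infty$ and each of its derivatives of order at least one is bounded.

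We fix a nondecreasing $C^\infty$ function $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta>0$ on $(0,\infty)$ and $\beta=1$ on $[1,\infty)$. Since $\beta\ge0$, Taylor's formula gives
$$(\beta')^2\le2\|\beta''\|_\infty\,\beta.\tag{10}$$

We need three lemmas, all peculiar to infinite dimensions. Lipschitz self-maps of a ball whose displacement is bounded below go back to [1, 12]. The first lemma gives a smooth version with sparse values.

**Lemma 4.1.** *There is a tame map $N=(N_k)_{k\ge0}:H\to H$ with $0\le N_k\le1$ such that each $a\in H$ lies in the supports of at most five of the $N_k$, and $|a-N(a)|\ge1/32$ for all $a$.*

*Proof.* Let $b:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1/8,1/4]$ and supported in $[1/16,1/2]$. For $a=(a_j)_{j\ge0}$ put
$$w_k:=2^{-k}+\sum_{j\le k+3}2^{j-k}a_j^2,\qquad t_k:=\sum_{j>k+3}a_j^2,\qquad N_k(a):=b(w_k)\,\beta(2-2^9t_k).$$
Splitting the sum at $j=k+3$, we get
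$$w_n\le2^{k-n}w_k+8t_k\quad\text{for }n\ge k.\tag{11}$$
Thus $w_n\to0$, and locally only finitely many $N_k$ are nonzero.

On the support of $N_k$ we have $1/16\le w_k\le1/2$ and $t_k\le2^{-8}$. There (11) gives $w_n<1/16$ for $n\ge k+5$, which proves the assertion on supports. The functions $w_k-2^{-k}$ and $t_k$ are nonnegative quadratic forms of norm at most $8$, and they are at most $1/2$ on the support of $N_k$. So the derivatives of $N_k$ are bounded uniformly in $k$, and $N$ is tame.

Suppose that $|a-N(a)|<1/32$. We have $w_0\ge1$ and $w_{j+1}\ge w_j/2$. Let $k-1$ be the last index with $w_{k-1}>1/4$. Then $b(w_k)=1$ and $a_k^2\le w_k\le1/4$. Hence $N_k(a)\ne1$, which forces $t_k>2^{-9}$.

It follows that $N_n(a)\ne0$ for some $n>k+3$. For the largest such $n$ we have $t_{n-3}<2^{-10}$ and $w_{n-3}\le1/4$. Then (11) gives $w_n<1/16$, a contradiction. □

The next lemma removes the critical point of an indefinite quadratic form. Its proof adapts a device which Bernasconi and Castiglioni [2] introduced for a complexity lower bound in finite dimensions. Each variable is copied many times with different quadratic coefficients, so that an unwanted term of the gradient nearly cancels in one copy.

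**Lemma 4.2.** *There are a tame function $h:H\times H\to\mathbb R$ with bounded support and a constant $c_0\in(0,1)$ such that*
$$|w+\nabla_1h(w,\zeta)|+|\zeta-\nabla_2h(w,\zeta)|\ge c_0\quad\text{for all }w,\zeta\in H.$$

*Proof.* Let $m:=100$, and let $n$ be a large integer. We use indices $\nu=(k,j)$ with $k\ge0$ and $1\le j\le m$, and integers $i$ with $|i|\le n$. For square summable families $u=(u_{\nu i})$ and $v=(v_{\nu i})$ in $H$, put
$$z_\nu:=\sum_i|u_{\nu i}|^2,\qquad a_k:=\frac1m\sum_{j=1}^m\beta(z_{kj}-1),\qquad s_{kj}:=\beta\big(mN_k(a)-j+1\big)\,\beta(3-z_{kj}),$$
$$Q:=\sum_{\nu,i}\Big\langle u_{\nu i},\,v_{\nu i}+\frac i{256}u_{\nu i}\Big\rangle,\qquad h_0:=-\sum_\nu s_\nu\sum_i\langle u_{\nu i},N(v_{\nu i})\rangle .$$
The map $u\mapsto a$ is tame. Each point lies in the supports of at most $5m$ of the $s_\nu$, and $z_\nu\le3$ on the support of $s_\nu$. Hence $h_0$ is bounded and tame. We have
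$$\nabla_{u_{\nu i}}(Q+h_0)=v_{\nu i}-s_\nu N(v_{\nu i})+\Big(\frac i{128}+\Delta_\nu\Big)u_{\nu i},$$
where
$$\Delta_\nu:=-2\sum_\mu\frac{\partial s_\mu}{\partial z_\nu}\sum_l\langle u_{\mu l},N(v_{\mu l})\rangle .$$
The sum $\sum_\mu|\partial s_\mu/\partial z_\nu|$ is bounded independently of $n$, and only indices with $z_\mu\le3$ contribute. By the Cauchy–Schwarz inequality, $\Delta_\nu=O(\sqrt n)$ uniformly. Fix $n$ so that $|\Delta_\nu|\le n/128$ everywhere.

Suppose that $|\nabla(Q+h_0)|<1/64$ at some point. Then two facts hold there.

(a) *No $s_\nu$ equals $1$.* Otherwise choose $i$ with $|i/128+\Delta_\nu|\le1/128$. Since $|u_{\nu i}|\le2$, the gradient displayed above has norm at least $1/32-2/128=1/64$.

(b) *If $s_\nu=0$, then $z_\nu<1$.* Indeed, in this case $\nabla_{v_{\nu i}}(Q+h_0)=u_{\nu i}$.

By (a), $z_{kj}>2$ whenever $j\le mN_k(a)$. By (b), $z_{kj}<1$ whenever $j\ge mN_k(a)+1$. Thus $|a_k-N_k(a)|\le1/m$, and $a_k=0$ if $N_k(a)=0$. So $|a-N(a)|\le\sqrt5/m<1/32$, contrary to Lemma 4.1.

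Hence $|\nabla(Q+h_0)|\ge1/64$ everywhere. A linear isomorphism transforms $Q$ into $\frac12(|w|^2-|\zeta|^2)$ on $H\times H$, and the gradient remains bounded below. In these coordinates let
$$h:=\beta\big(2-(|w|^2+|\zeta|^2)/R^2\big)\,h_0 .$$
Then $h=h_0$ on the ball of radius $R$. Outside that ball $|\nabla Q|\ge R$, while $|\nabla h|$ is bounded independently of $R\ge1$. A large $R$ finishes the proof. □

The third lemma parametrizes the unit sphere by a ball, together with a moving frame, so that every tangent direction of the sphere can be realized.

**Lemma 4.3.** *There are a closed ball $D_1\subset H$ centered at $0$ and a tame map $U:H\to\mathcal L(\mathbb R\oplus H\oplus H,H)$ with $\|U\|\le1$ such that:*

(i) *$U(z)$ is a surjective isometry for all $z$ in a neighborhood of $D_1$;*

(ii) *for $z\in D_1$ and $n\in H\oplus H$ there is $v\in\mathcal T_{D_1}(z)$ with $|v|\le\mathrm{const}\cdot|n|$ and $(U'(z)v)(1,0,0)=U(z)(0,n)$, where the constant is independent of $z$ and $n$.*

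*Proof.* Identify the domain of $U$ with $H\times H$. Write $z=(w,\zeta)$ and $S:=\{(w,0):|w|=1\}$. Choose a smooth function $p$ on $[0,\infty)$ with $p'<0$ on $(0,1)$ and $p'>0$ on $(1,\infty)$. We require $p(t)$ to equal $1-t^2/2$ near $0$, $(t-1)^2/2$ on $[1/2,2]$, and $t^2/2$ for large $t$.

We modify the function $p(|w|)+|\zeta|^2/2$ twice. First, its difference from $|z|^2/2$ is bounded and tame, and we cut this difference off at a large radius as in the preceding proof. Second, we subtract $\varepsilon^2h(z/\varepsilon)$ with a small $\varepsilon>0$. By Lemma 4.2, this bounds the gradient away from zero near the origin. The resulting function $P$ has these properties:

* $\nabla P$ is tame, and $P=|z|^2/2$ for large $|z|$;
* $P=\frac12\operatorname{dist}(z,S)^2$ where $\operatorname{dist}(z,S)\le1/2$;
* for each $t>0$, both $P$ and $|\nabla P|$ have positive lower bounds on $\{\operatorname{dist}(z,S)\ge t\}$.

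Choose $\varepsilon_0>0$ with $\{P\le2\varepsilon_0\}\subset\{\operatorname{dist}(z,S)<1/2\}$. For large $t_0$, the sets $D_1:=\{P\le t_0+\varepsilon_0\}$ and $D_1':=\{P\le t_0+2\varepsilon_0\}$ are balls centered at $0$. The vector field
$$-\beta(2P/\varepsilon_0-1)\,\nabla P/|\nabla P|^2$$
is bounded and tame. Its flow $\Psi$ at time $t_0$ is therefore tame and has a tame inverse. Along the flow, $P$ decreases at unit speed while $P\ge\varepsilon_0$. So $\Psi$ maps $D_1'$ into $\{P\le2\varepsilon_0\}$ and $\partial D_1$ onto $\{P=\varepsilon_0\}$.

For $z\in D_1'$ write $\Psi(z)=(\hat w,\hat\zeta)$ and put $\rho(z):=\hat w/|\hat w|$. Given $z\in D_1$ and $\xi\perp\rho(z)$, the vector $v:=\Psi'(z)^{-1}(|\hat w|\xi,0)$ satisfies $\rho'(z)v=\xi$ and $|v|\le\mathrm{const}\cdot|\xi|$. The vector $(|\hat w|\xi,0)$ is orthogonal to $\nabla P(\Psi(z))$. So for $z\in\partial D_1$ the vector $v$ is tangent to $\partial D_1$. In all cases $v\in\mathcal T_{D_1}(z)$.

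It remains to find $U$ with $U(z)(1,0,0)=\rho(z)$. For unit vectors $a,b$ with $\langle a,b\rangle\ge0$, the formula
$$R(b,a)x:=x+2\langle a,x\rangle b-\frac{\langle a+b,x\rangle}{1+\langle a,b\rangle}(a+b)$$
defines an orthogonal operator taking $a$ to $b$. Let $U_0$ be a surjective isometry with $U_0(1,0,0)=\rho(0)$. Since $\rho$ is Lipschitz, for a large fixed $l$ we can define on $D_1'$
$$U(z):=R\big(\rho(z),\rho(\tfrac{l-1}lz)\big)\cdots R\big(\rho(\tfrac1lz),\rho(0)\big)U_0 .$$
Finally, multiply $U$ by a smooth radial cutoff which equals $1$ near $D_1$ and is supported in the interior of $D_1'$. □

We now construct a function $G$, incave in $y$, whose upper envelope is $|x|$ although its gradient in $x$ stays close to the unit sphere. The idea is as follows. For unit vectors $\rho$ and $0\le s<1$,
$$|x|=\max_{\rho}\Big(\sqrt{1-s^2}\,\langle x,\rho\rangle+s\,|x-\langle x,\rho\rangle\rho|\Big).$$
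The right side contains a norm again, with the small weight $s$. We expand that norm in the same way, and continue indefinitely.

**Proposition 4.4.** *Let $0<\alpha<1/2$ and $B:=\{x\in H:|x|\le8\}$. There are a closed bounded convex set $E_0$ in a separable Hilbert space, a function $G:B\times E_0\to\mathbb R$ of class $C^{1,\alpha}$ and a constant $M>0$ such that:*

(i) *for each $y\in E_0$ we have $G(0,y)=0$, and there is a unit vector $\rho$ with $|\nabla_xG(x,y)-\rho|\le1/24$ for all $x\in B$;*

(ii) *$0\le|x|-G(x,y)\le M\,\Gamma_y^+G(x,y)$ on $B\times E_0$.*

*Proof.* Fix $\gamma$ with $2<\gamma<1/\alpha$. Let $q>0$ be small and put $\sigma:=q^\gamma$. The constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $q$, $x$ or $y$.

*Step 1: construction and regularity.* Let $D_2\subset H$ be a closed ball centered at $0$, so large that $h(\cdot,\zeta)=0$ for $\zeta$ near $\partial D_2$. Let $\omega$ be a bounded tame function equal to $|\zeta|^2/2$ near $D_2$. Put
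$$D:=D_1\times D_2,\qquad Y_0:=\ell^2(H\times H),\qquad E_0:=\{(y_k)_{k\ge0}:y_k\in\sigma^kD\text{ for all }k\}.$$
We work on the convex open set $\Omega:=\{|x|<4/\sigma\}\times Y_0$. For $(x,y)\in\Omega$ write
$$y_0=(z,\zeta),\qquad r:=|x|,\qquad U(z)^*x=(\mu,a,b),\qquad\rho:=U(z)(1,0,0),$$
$$s:=q\beta(3-r),\qquad c:=\sqrt{1-s^2},\qquad\psi:=\beta(r-1).$$
Primes on $s,c,\psi$ denote derivatives in $r$. Define
$$A(x,y):=c\mu+q^2r\psi\Big[\beta\Big(-\frac{2\mu}r\Big)h\Big(\frac a{qr},\zeta\Big)-\omega(\zeta)\Big],$$
$$\mathcal S(x,y):=\sigma^{-1}\big(b,(y_1,y_2,\dots)\big),\qquad\mathcal R\varphi:=\sigma s\cdot(\varphi\circ\mathcal S).$$
The second term of $A$ is $0$ for $r\le1$, and $\mathcal R\varphi$ is $0$ for $r\ge3$.

The function $A$ has finite $C^2$ norm on $\Omega$. On $\{r\le3\}$ the first and second derivatives of $\mathcal S$ are $O(1/\sigma)$. By the chain rule there is a constant $c_2$, independent of $q$, with
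$$\|\mathcal R\varphi\|_{C^1}\le c_2q\|\varphi\|_{C^1},\qquad\|\mathcal R\varphi\|_{C^2}\le c_2q\sigma^{-1}\|\varphi\|_{C^2}.$$
The $\alpha$-Hölder seminorm of $\varphi'$ is at most $2\|\varphi\|_{C^1}^{1-\alpha}\|\varphi\|_{C^2}^\alpha$. For small $q$ we have $c_2q\sigma^{-\alpha}=c_2q^{1-\alpha\gamma}<1$. Hence the series $G:=\sum_{k\ge0}\mathcal R^kA$ converges in $C^{1,\alpha}(\Omega)$, and
$$G=A+\sigma s\cdot(G\circ\mathcal S),\qquad G(0,y)=0.\tag{12}$$
From now on $y\in E_0$, a condition which $\mathcal S$ preserves.

*Step 2: first estimates.* Direct differentiation gives $\nabla_xA=\rho+O(q)$. Let $B_1:=\sup|\nabla_xG|<\infty$. Since $|\sigma G\circ\mathcal S|\le B_1|b|$, equation (12) gives $|\nabla_xG-\rho|\lesssim q(1+B_1)$. For small $q$ we conclude that $B_1\le2$ and
$$\nabla_xG=\rho+O(q).\tag{13}$$
This proves (i).

Next, $A+s|b|\le r$. For $\mu\ge0$ this follows from the Cauchy–Schwarz inequality, and for $\mu<0$ the left side is at most $O(qr)$. The number $m:=\sup(G-r)$ is finite and nonnegative, and (12) now gives $m\le\sigma qm$. Hence $G\le r$.

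*Step 3: a recursive inequality.* Define $W(0,y):=0$ and, for $x\ne0$,
$$W(x,y):=r-G+r\,|\nabla_xG-x/r|^2 .$$
Then $0\le W\le12r$. Let $\Gamma_0(x,y)$ be the ascending slope of $G$ in the variable $y_0\in D$ alone. Put $W_1:=\sigma W(\mathcal S(x,y))$ if $r<3$, and $W_1:=0$ otherwise. We claim that
$$W\lesssim q^{-2}(\Gamma_0+sW_1).\tag{14}$$
Since $W\le12r$, we may assume that $r>0$ and
$$\Gamma_0<\tfrac12c_0q^2r.\tag{15}$$

Let $\nu$ be a unit vector with $b=|b|\nu$. If $r<3$, put
$$w:=(\nabla_xG)(\mathcal S(x,y)),\qquad\delta:=|b|-\sigma G(\mathcal S(x,y)).$$
If $r\ge3$, put $w:=\nu$ and $\delta:=0$. With $\theta:=|w-\nu|$ we have in both cases
$$\tfrac12\le|w|\le2,\qquad\theta\le3,\qquad0\le\delta\le9,\qquad W_1=\delta+|b|\theta^2 .$$

Write $\xi:=(a,b)$. Given $n=(n_1,n_2)\in H\oplus H$, take $v$ from Lemma 4.3, and let a dot denote differentiation in $z$ along $v$. The operator $U^*\dot U$ is skew-adjoint and maps $(1,0,0)$ to $(0,n)$. Hence
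$$\dot\mu=\langle n,\xi\rangle,\qquad\dot\xi=-\mu n-J\xi ,$$
where $J$ is skew-adjoint and $\|J\|\lesssim|n|$. Put
$$d:=c\xi-s\mu(0,w).$$
Skew-adjointness gives $c\langle(0,w),J\xi\rangle=\langle(0,w),Jd\rangle$. So (12) yields
$$\dot G=\langle n,d\rangle+O(q|d||n|)+\dot I,\qquad\dot G\le\Gamma_0|v|\lesssim\Gamma_0|n|,\tag{16}$$
where $I:=q^2r\psi\,\beta(-2\mu/r)\,h(a/(qr),\zeta)$.

We always have $\dot I=O(qr|n|)$ and $d=\xi+O(qr)$. Taking $n=\xi$ in (16) and using (15), we get
$$|\xi|\lesssim qr,\qquad|\mu|=r(1+O(q^2)).$$
We distinguish the two signs of $\mu$.

*Case $\mu<0$.* Here $\beta(-2\mu/r)=1$ near the point under consideration. Therefore $\dot I=q\psi r\langle\nabla_1h,n_1\rangle+O(q^2r|n|)$, where $h$ is evaluated at $(a/(qr),\zeta)$. Thus
$$\dot G=\langle n,n_*\rangle+O(q^2r|n|),\qquad n_*:=(a+q\psi r\nabla_1h,\ b+srw).$$
Taking $n=n_*$ gives
$$|a+q\psi r\nabla_1h|+|b+srw|\lesssim q^2r.\tag{17}$$

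Suppose that $r\ge2$. Then $\psi=1$, and (17) gives $|a/(qr)+\nabla_1h|\lesssim q$. The vector $\nabla_\zeta G=q^2r(\nabla_2h-\zeta)$ belongs to $\mathcal T_{D_2}(\zeta)$, because $h$ vanishes for $\zeta$ near $\partial D_2$. So (15) gives $|\nabla_2h-\zeta|<c_0/2$. For small $q$ these two bounds contradict Lemma 4.2.

Hence $r<2$ and $s=q$. By (17), $b=-qrw+O(q^2r)$. For small $q$ it follows that $|b|\ge qr/4$ and $\langle\nu,w\rangle<0$, so $\theta\ge1$. Therefore $sW_1\ge q^2r/4$, and (14) follows from $W\le12r$.

*Case $\mu>0$.* Here $I$ vanishes near the point under consideration. Take $n=d$ in (16), and separately move $\zeta$ in the direction $-\zeta$. This gives
$$|d|\lesssim\Gamma_0,\qquad q^2r\psi|\zeta|\le\Gamma_0.\tag{18}$$
Put $\Sigma:=\Gamma_0+sW_1$. The second component of $d$ shows that $sr\lesssim|b|+\Gamma_0$. Hence
$$rs^2\theta^2\lesssim s|b|\theta^2+\Gamma_0\le\Sigma .$$
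Consider the unit vector $g:=U(z)(c,0,s\nu)$. We have
$$U(z)^*\Big(x-\frac\mu cg\Big)=\Big(0,\ a,\ b-\frac{s\mu}c\nu\Big)=\frac1c\big(0,\ d+s\mu(0,w-\nu)\big).$$
The norm $\Delta$ of this vector is $O(\Gamma_0+sr\theta)$. Since $\Gamma_0\le r$, we get $\Delta^2\lesssim r\Sigma$. Since $\mu/c>0$, we also have $|r-\mu/c|\le\Delta$, and so $|x-rg|\le2\Delta$. Thus
$$r|x/r-g|^2\lesssim\Sigma.\tag{19}$$
As $\langle x,g\rangle=c\mu+s|b|$, relations (12), (18) and (19) give
$$r-G=\tfrac12r|x/r-g|^2+s\delta+\tfrac12q^2r\psi|\zeta|^2\lesssim\Sigma .$$

It remains to estimate the gradient. Differentiating (12) in $x$ and using $c'=-ss'/c$, we find
$$\nabla_xG=g+sU(z)(0,0,w-\nu)+\Big[s'\Big(|b|-\frac{s\mu}c\Big)-s'\delta-\tfrac12q^2(r\psi)'|\zeta|^2\Big]\frac xr .$$
By (10), $(s')^2\lesssim s$ and $((r\psi)')^2\lesssim\psi$. Also $s'=0$ for $r\ge3$, and $\big||b|-s\mu/c\big|\le\Delta$. So $r$ times the square of the bracket is
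$$\lesssim\Delta^2/r+s\delta+q^2r\psi|\zeta|\lesssim\Sigma .$$
Together with (19) and $rs^2\theta^2\lesssim\Sigma$, this yields $r|\nabla_xG-x/r|^2\lesssim\Sigma$. Hence $W\lesssim\Sigma$, and (14) is proved.

*Step 4: iteration.* Let $(x^k,y^k):=\mathcal S^k(x,y)$ and $\pi_k:=\prod_{j<k}s(|x^j|)$. The orbit is defined as long as $\pi_k\ne0$, and terms containing a factor $\pi_k=0$ are read as $0$. Iterating (12) gives
$$G(x,y)=\sum_{j<k}\sigma^j\pi_jA(x^j,y^j)+\sigma^k\pi_kG(x^k,y^k).$$
The variable $y_k$ enters only through the leading component $\sigma^{-k}y_k$ of $y^k$ in the last term. Therefore $\pi_k\Gamma_0(x^k,y^k)\le\Gamma_y^+G(x,y)$. If $c_3$ is the constant in (14), then
$$\pi_kW(x^k,y^k)\le c_3q^{-2}\,\Gamma_y^+G(x,y)+c_3q^{\gamma-2}\,\pi_{k+1}W(x^{k+1},y^{k+1}).$$
Since $\gamma>2$, we may assume $c_3q^{\gamma-2}\le1/2$. As $W$ is bounded, iteration gives $W(x,y)\le2c_3q^{-2}\,\Gamma_y^+G(x,y)$. This proves (ii). □

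The function $G$ need not be invex in $x$ on $B$. We obtain both properties by coupling two copies of it.

**Theorem 4.5.** *Let $0<\alpha<1/2$. There are a closed bounded convex set $K\subset\ell^2$ and a boundedly invex-incave function $f:K\times K\to\mathbb R$ of class $C^{1,\alpha}$ such that*
$$\sup_{\xi'\in K}\inf_{\xi\in K}f(\xi,\xi')=-1,\qquad\inf_{\xi\in K}\sup_{\xi'\in K}f(\xi,\xi')=1 .$$
*For any $Z$, $C$ and $e$ as in Section 2, the function $F:=fe$ is boundedly $C$-invex-incave and of class $C^{1,\alpha}$, and $(\mathrm P_\varepsilon)$ has no solution for $0\le\varepsilon<1$.*

*Proof.* Take $B,E_0,G,M$ from Proposition 4.4, and let $K:=B\times E_0$. For $\xi=(x,y)$ and $\xi'=(x',y')$ in $K$ put
$$a:=G(x,y'),\qquad b:=G(x',y).$$
Both numbers lie in $[-16,16]$. Define
$$\chi(t):=\beta(t+2),\qquad\vartheta(t):=\int_{-16}^t(1-\chi),\qquad\Lambda(a,b):=a-b-\vartheta(a)\chi(b)+\vartheta(b)\chi(a),$$
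and let $f(\xi,\xi'):=\Lambda(a,b)/16$. Then $f$ is of class $C^{1,\alpha}$ and $f(\xi,\xi')=-f(\xi',\xi)$. On $[-16,16]^2$ we have
$$\begin{aligned}\partial_a\Lambda&=1-(1-\chi(a))\chi(b)+\vartheta(b)\chi'(a)\ge\chi(a),\\-\partial_b\Lambda&=1-(1-\chi(b))\chi(a)+\vartheta(a)\chi'(b)\ge\max\{\chi(b),1-\chi(a)\}.\end{aligned}$$

Fix $\xi'$. Since $b\le|x'|$ and $\Lambda(-16,|x'|)=-16-|x'|$, the bounded function
$$\varphi(\xi):=\Lambda(a,b)+16+|x'|$$
is nonnegative. Let $\Gamma:=\Gamma^-\varphi(\xi)$, and let $\rho$ be the unit vector belonging to $y'$ in Proposition 4.4(i). Then $|a-\langle x,\rho\rangle|\le1/3$. The vector $v:=-8\rho-x$ lies in $B-x$ and has norm at most $16$. If $a\ge-2$, then
$$\langle\nabla_xG(x,y'),v\rangle\le-8-a+1\le-5 .$$
Moving $x$ along $v$ gives the first of the following bounds. Moving $y$ and using Proposition 4.4(ii) gives the second:
$$4\Gamma\ge\chi(a),\qquad M\Gamma\ge\max\{\chi(b),1-\chi(a)\}\,(|x'|-b).$$
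If $b<-1$, these imply $(4+M)\Gamma\ge1$. If $b\ge-1$, then $\chi(b)=1$ and
$$\varphi(\xi)=\int_{-16}^a\chi+\vartheta(b)\chi(a)+|x'|-b\le64\chi(a)+|x'|-b\le(256+M)\Gamma .$$
In both cases $\varphi\le M'\,\Gamma^-\varphi$, with $M'$ independent of $\xi$ and $\xi'$.

By Lemma 2.4, $\Gamma^-\varphi$ takes arbitrarily small values. Hence $\inf\varphi=0$, that is,
$$\inf_{\xi\in K}f(\xi,\xi')=-1-|x'|/16 .$$
By Lemma 2.3, $f(\cdot,\xi')$ is invex with bound $2M'$. Antisymmetry gives the incavity of $f(\xi,\cdot)$ and the second minimax value.

Finally, $F=fe$ admits the same kernels, and $te\in\operatorname{int}C$ for all $t>0$. So a solution $(\xi_0,\xi_0')$ of $(\mathrm P_\varepsilon)$ would satisfy
$$2\le\sup_Kf(\xi_0,\cdot)-\inf_Kf(\cdot,\xi_0')\le2\varepsilon .\qquad\square$$

**Remark 3.** Theorem 3.2 shows that (iii) implies (i) and (ii) in the Main Theorem, and Theorem 4.5 gives both converses. We have not determined whether the exponent $1-1/r$ in Theorem 3.1 is optimal for $r>2$, or whether the set $K$ in Theorem 4.5 can be a ball.

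## References

[1] Y. Benyamini and Y. Sternfeld, Spheres in Infinite-Dimensional Normed Spaces Are Lipschitz Contractible, *Proc. Amer. Math. Soc.* (1983), **88**, 439–445.

[2] M. Bernasconi and M. Castiglioni, The Complexity of Min-Max Optimization with Product Constraints, arXiv:2602.04665 (2026).

[3] B. D. Craven and B. M. Glover, Invex Functions and Duality, *J. Austral. Math. Soc. (Series A)* (1985), **39**, 1–20.

[4] C. Daskalakis, D. J. Foster and N. Golowich, Independent Policy Gradient Methods for Competitive Reinforcement Learning, arXiv:2101.04233 (2021).

[5] I. Ekeland, On the Variational Principle, *J. Math. Anal. Appl.* (1974), **47**, 324–353.

[6] K. Fan, Minimax Theorems, *Proc. Nat. Acad. Sci. U.S.A.* (1953), **39**, 42–47.

[7] P. Hartman and G. Stampacchia, On Some Non-Linear Elliptic Differential-Functional Equations, *Acta Math.* (1966), **115**, 271–310.

[8] K. R. Kazmi and S. Khan, Existence of Solutions for a Vector Saddle Point Problem, *Bull. Austral. Math. Soc.* (2000), **61**, 201–206.

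[9] K. Kimura, Existence Results for Cone Saddle Points by Using Vector Variational-like Inequalities, *Nihonkai Math. J.* (2004), **15**, 23–32.

[10] J. R. Lee, A. Naor and Y. Peres, Trees and Markov Convexity, *Geom. Funct. Anal.* (2009), **18**, 1609–1659.

[11] J. Li, L. Zhu and A. M.-C. So, Nonsmooth Nonconvex-Nonconcave Minimax Optimization: Primal-Dual Balancing and Iteration Complexity Analysis, arXiv:2209.10825 (2022).

[12] P. K. Lin and Y. Sternfeld, Convex Sets with the Lipschitz Fixed Point Property Are Compact, *Proc. Amer. Math. Soc.* (1985), **93**, 633–639.

[13] G. Pisier, Martingales with Values in Uniformly Convex Spaces, *Israel J. Math.* (1975), **20**, 326–350.

[14] T. Tanaka, Generalized Semicontinuity and Existence Theorems for Cone Saddle Points, *Appl. Math. Optim.* (1997), **36**, 313–322.

[15] V. Thoma, Z. Shen and N. He, On the Connectedness of Sublevel Sets in Invex Optimization, arXiv:2604.12045 (2026).

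[16] J. Yang, N. Kiyavash and N. He, Global Convergence and Variance-Reduced Optimization for a Class of Nonconvex-Nonconcave Minimax Problems, arXiv:2002.09621 (2020).

[17] C. Zălinescu, On Uniformly Convex Functions, *J. Math. Anal. Appl.* (1983), **95**, 344–374.
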